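\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ein}{e_{\mathrm{in}}}

\begin{document}
\title{Communication Range Changes the Error Exponent of One-Dimensional Leader-Follower Systems with Optimized Link Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Leaders of a multi-agent system with noisy links are usually selected after the link weights have been fixed by a local estimation rule. For $n$ agents on a line and $k\le n/2$ leaders, this gives a steady-state error of order $\ell=n/k$ per agent for every fixed communication range $w$. We select leaders and weights together, over all nonnegative weights that sum to one at each follower, and show that the range then changes the exponent. For fixed $w$ and noise variances bounded above and away from zero, the least error per agent lies between $\ell^{1/a_w}$ and $\ell^{1/b_w}$, up to powers of $\log \ell$. Here $a_w=(3^{w+1}-3)/2$, $b_1=3$, and $b_w=4\cdot3^{w-1}$ for $w\ge2$. The exponent is therefore exactly $1/3$ for range one and $1/12$ for range two. For $w\ge3$ we determine it within a factor of $9/8$, which is enough to show that every additional unit of range gives a polynomial gain. We also bound the number of leaders needed to meet a given error level.
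\end{abstract}

\section{Introduction}

In a leader-follower multi-agent system (MAS), a few agents are told their desired states. The others must infer theirs from relative measurements of their neighbors. When the measurements are noisy, errors accumulate with distance from the leaders. The accumulation is fastest in one-dimensional formations, such as vehicle platoons and chains of sensors.

Clark, Bushnell, and Poovendran~\cite{clark} studied how to place leaders so as to minimize the total steady-state error. In their model each follower averages its measurements with inverse-variance weights. These weights give the best linear unbiased estimate of the follower's own deviation if its neighbors are at their desired states. The error of a follower is then proportional to a commute time, and the total error is supermodular in the leader set.

The neighbors, however, carry errors of their own, so the locally best weights need not be best for the network. This raises the question of how small the error can be when the weights are selected together with the leaders. In particular, what is an additional neighbor worth? With the weights of~\cite{clark}, it is worth a constant factor on a line. The same is true in the existing theory of spatially invariant feedback~\cite{bamieh,tegling}.

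In this paper, we show that with optimized weights one more neighbor on each side replaces the error per agent by roughly its cube root. We consider $n$ agents with a fixed range $w$, $k\le n/2$ leaders, noise variances in a fixed positive interval, and nonnegative weights with unit row sums. Our contributions, each up to logarithmic factors, are the following:
\begin{itemize}
\item We construct weights, taking only the values $0$, $1/2$ and $1$, with error $(n/k)^{1/b_w}$ per agent, where $b_w=3,12,36,108,\ldots$
\item We prove that all leader sets and weights have error at least $(n/k)^{1/a_w}$ per agent, where $a_w=3,12,39,120,\ldots$ No symmetry, reversibility or periodicity of the weights is assumed.
\item We deduce bounds on the smallest leader set that achieves a large error level $\alpha$ per agent. For range two its size is $\lceil n/\alpha^{12}\rceil$, compared with order $\lceil n/\alpha\rceil$ for the weights of~\cite{clark}.
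\end{itemize}
The exponents agree for $w\le2$. We do not determine the exact exponent for $w\ge3$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives the model. Section~\ref{sec:main} formulates the two selection problems and states our results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, with one lemma from each deferred to an appendix. Section~\ref{sec:concl} concludes the paper.

\section{Related Work}
\label{sec:related}

Barooah and Hespanha~\cite{barooah} identified the error under inverse-variance weights with half the effective resistance to the leaders. Leader selection for this metric was studied in~\cite{patterson10,clark} and solved exactly on paths and rings in~\cite{patterson16}. In these works the weights are given.

For spatially invariant consensus on a ring, the variance per agent grows linearly with the number of agents for every fixed neighborhood size~\cite{bamieh}. Giving each controller one internal state does not change this~\cite{tegling}. Heterogeneous platoons with limited range were analyzed in~\cite{middleton}, where the quantity bounded is the peak of a frequency response rather than a variance.

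The closest work is that of Lin, Fardad, and Jovanovi\'c~\cite{lin12}, who optimized nearest-neighbor gains in a platoon with disturbances at the nodes. They showed that following only the predecessor gives variance of order $\sqrt n$ per agent; see also~\cite{lin16}. Their numerically optimized gains are asymmetric and spatially varying. The reported scaling is $\sqrt n$ when the control energy per vehicle is bounded, and $n^{1/4}$ when it is allowed to grow. Asymmetric weights also improve the rate of convergence~\cite{hao}. We normalize by row sums, as in~\cite{clark}, rather than by control energy. Under this normalization, $\sqrt n$ is the best published scaling that we know for any fixed range. We know of no earlier result in which the variance exponent depends on the range.

Our analysis uses collisions of two independent random walks, which were studied for reversible walks in~\cite{krishnapur,barlow}. The use of two opposite one-way lanes with occasional reversals comes from the non-reversible sampler of Diaconis, Holmes, and Neal~\cite{diaconis}. There it accelerates mixing, while here it produces random delays. The lower bound uses standard tools, namely Doob's conditioning and maximal inequality, Kac's moment bound, and the Hardy--Littlewood maximal function.

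\section{Preliminaries and Background}
\label{sec:prelim}

\subsection{System Model}

Fix an integer $w\ge1$. The agents form the set $V=\{1,\ldots,n\}$, and the \emph{rank} of agent $i$ is $\rho(i)=\lceil i/w\rceil$.

\begin{definition}
An undirected graph on $V$ is a \emph{$w$-formation} if it links every pair with $1\le|i-j|\le w$ and no pair with $|\rho(i)-\rho(j)|\ge2$.
\end{definition}

The sparsest $w$-formation is a line with communication range $w$. The densest has $w$ lanes, with each agent linked to all others in its own and the adjacent ranks.

The leaders $S\subseteq V$ hold their desired states. As in~\cite{clark}, the deviation $z_i$ of a follower from its desired state obeys
\begin{equation}
\label{eq:dyn}
\dot z_i=-\sum_{j}W_{ij}\,(z_i-z_j+\epsilon_{ij}),
\end{equation}
where the sum is over the neighbors of $i$. The white noises $\epsilon_{ij}$ are independent for different ordered pairs. Their intensities $\nu_{ij}$ lie in a fixed interval $[\nu_-,\nu_+]\subset(0,\infty)$.

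The weights are \emph{admissible} if $W_{ij}\ge0$ and $\sum_jW_{ij}=1$ for every follower $i$. The second condition says that the local estimate is unbiased. The choice $W_{ij}\propto\nu_{ij}^{-1}$ of~\cite{clark} is admissible.

Throughout, $c$ and $C$ denote positive constants that depend only on $w$ and $\nu_\pm$ and may change from line to line.

\subsection{Quantifying System Error}

The system error is $R_W(S)=\lim_{t\to\infty}\Ex\|z(t)\|_2^2\in[0,\infty]$, where $z(0)=0$. Consider the random walk $X_t$ that jumps at rate one according to $W$ and is killed on $S$. Let $p_t(u,v)$ be its transition probabilities, and define
\[
e(u)=\sum_v\int_0^\infty p_t(u,v)^2\,dt .
\]
This is the expected time that two independent walks from $u$ spend together. Since $p_t(u,u)\ge \exp(-t)$, every follower has $e(u)\ge1/2$. Additional killing can only decrease $e$.

\begin{lemma}
\label{lem:error}
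For admissible weights on a $w$-formation, $c\sum_{u\notin S}e(u)\le R_W(S)\le C\sum_{u\notin S}e(u)$.
\end{lemma}
\begin{proof}
The state transition matrix of (\ref{eq:dyn}) is $p_t$. The followers are driven by independent white noises of intensities $q_v=\sum_jW_{vj}^2\nu_{vj}$. Hence $R_W(S)=\sum_{u,v}q_v\int_0^\infty p_t(u,v)^2dt$. Degrees are less than $3w$, so $\nu_-/(3w)\le q_v\le\nu_+$.
\end{proof}

\section{Joint Selection of Leaders and Weights}
\label{sec:main}

\subsection{Case I -- A Fixed Number of Leaders}

Let $R^*(k)$ be the infimum in the problem
\[
\begin{array}{cl}
\mbox{minimize}&R_W(S)\\
\mbox{s.t.}&|S|\le k,\quad W\mbox{ admissible.}
\end{array}
\]
Define
\[
a_w=\frac{3^{w+1}-3}{2},\qquad b_1=3,\qquad b_w=4\cdot3^{w-1}\quad(w\ge2).
\]

\begin{theorem}
\label{thm:main}
For every $w$-formation and every $1\le k\le n/2$, with $\ell=n/k$,
\[
\frac{c\,\ell^{1/a_w}}{(\log2\ell)^{C}}\ \le\ \frac{R^*(k)}{n}\ \le\ C\,\ell^{1/b_w}(\log2\ell)^{C}.
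\]
\end{theorem}

We have $a_1=b_1=3$, $a_2=b_2=12$, and $b_w\le a_w<\frac98b_w$ for all $w$. Moreover $b_{w+1}>\frac83a_w$. For large $\ell$, range $w+1$ is therefore polynomially better than every admissible design of range $w$.

For comparison, the effective resistance from an agent to $S$ is of the order of its distance to $S$. The weights of~\cite{clark} thus give order $\ell$ per agent with the best leaders. Weights that depend only on $j-i$ away from the ends give at least order $\sqrt\ell$. Indeed, by Chebyshev's inequality, a walk started at distance $c\ell$ from the leaders and the ends then has $\sum_vp_t(u,v)^2\ge c'/\sqrt t$ for $1\le t\le c'\ell$. The dependence on $w$ in Theorem~\ref{thm:main} is thus an effect of spatial variation.

\subsection{Case II -- A Fixed Error Level}

Let $k^*(\alpha)$ be the least $|S|$ for which some admissible $W$ gives $R_W(S)\le\alpha n$.

\begin{corollary}
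For every $w$-formation with $n\ge2$ and every $\alpha\ge C$,
\[
\frac{n}{\alpha^{a_w}(\log\alpha)^{C}}\le k^*(\alpha)\le\left\lceil\frac{n(\log\alpha)^{C}}{\alpha^{b_w}}\right\rceil .
\]
\end{corollary}
\begin{proof}
The lower bound is immediate if $k^*(\alpha)>n/2$, and the upper bound is immediate if its right side is at least $n$. In the remaining cases, solve the inequalities of Theorem~\ref{thm:main} for $\ell$ and enlarge $C$.
\end{proof}

\section{Weights That Achieve the Upper Bound}
\label{sec:upper}

The design sends the walk toward a leader and delays it at random along the way, so that two independent copies drift apart. A delay is produced by a stretch on which the walk moves back and forth. Additional range allows separate lanes for the two directions, which makes longer delays possible. The lanes need delays of their own, and so the construction is recursive.

\subsection{Construction}

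A \emph{module} is a finite directed graph with an entrance and an exit, in which the weights of the arcs leaving each node sum to one. The exit is not counted as a node, and the walk is killed there. For a module $\cA$, let $|\cA|$ be its number of nodes and $T(\cA)$ the passage time from entrance to exit. Let
\[
\ein(\cA)=e(\mathrm{in}),\qquad \Sigma(\cA)=\sum_ue(u),\qquad
\chi(\cA)=\sum_v\Big(\int_0^\infty p_t(\mathrm{in},v)\,dt\Big)^2 .
\]
Juxtaposition denotes series connection, under which $\chi$ is additive. If $\cA$ is entered at a random time with density $f$, then by Young's inequality its nodes contribute
\begin{equation}
\label{eq:young}
\sum_v\|f*p_{\cdot}(\mathrm{in},v)\|_2^2\le\min\{\ein(\cA),\ \chi(\cA)\|f\|_2^2\}
\end{equation}
to $e$. The second bound holds for every $f\in L^2$.

The \emph{patch} on modules $\cA_1,\ldots,\cA_g$, called its \emph{pieces}, has junctions $0,\ldots,g$, with entrance $0$ and exit $g$. A copy of $\cA_y$ leads from $y-1$ to $y$. For $y<g$, a second copy leads from $y$ to $y-1$. At each junction $0<y<g$ the two outgoing copies are chosen with equal probability. All our pieces begin with a single arc, so all weights are $0$, $1/2$ or $1$.

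For an integer $s\ge1$, put $E=4^s$. The \emph{relay} $\cP_{s,0}$ is a single arc, and
\begin{equation}
\label{eq:relay}
\cP_{s,l+1}=\cP_{s,l}\,\cP_{s,l}\,\cS_{s,l}\,\cP_{s,l}\,\cP_{s,l}.
\end{equation}
The \emph{station} $\cS_{s,l}$ is defined as follows.
\begin{itemize}
\item If $l\le3s$, the station is \emph{small}. It is the patch on $1+\lceil4^{l/3}\rceil$ single arcs.
\item If $l>3s$, the station is \emph{large}. Let $\cR=\cP_{3s,l-2s}$ and $\cP'=\cP_{3s,l-3s}$. By (\ref{eq:relay}), $\cR$ consists of $E/2$ pairs $\cP'\cP'$ separated by stations. Cutting $\cR$ in the middle of every pair gives $g=E/2+1$ pieces. Let $\cD$ be the patch on these pieces. The station is a series connection of $\cD$ and $w-1$ copies of $\cR$.
\end{itemize}
The position of $\cD$ among the $w$ factors may be chosen separately in every occurrence of a large station. These choices do not affect sizes or the laws of passage times, and all bounds below are uniform in them.

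The outermost relay $\cQ_{s,i}$ is also defined by (\ref{eq:relay}), with one change. Each of its large stations is just the patch on $g=E/2+1$ copies of $\cP'$.

Let $d_1=3$ and $d_j=2+3d_{j-1}$. Then $d_j=4\cdot3^{j-1}-1$, and $b_w=3+3d_{w-1}$ for $w\ge2$. We say that $\cP_{s,i}$ has \emph{depth} $j$, where $1\le j<w$, if $i\le d_js$. We say that $\cQ_{s,i}$ has depth $w$ if $i\le b_ws$. A relay of depth one has no large stations. The large stations of a relay of depth $j\ge2$ are built from relays of depth $j-1$.

\begin{lemma}
\label{lem:layout}
If $i\le b_ws$, the positions of the patches in $\cQ_{s,i}$ can be chosen, and its nodes numbered consecutively from entrance to exit, so that the ends of every arc differ by at most $w$.
\end{lemma}
\begin{proof}
Draw the nodes in columns, with each arc joining consecutive columns. Draw each backward piece next to its forward twin and over the same columns. Then no arcs cross. Call a pair of adjacent nodes a \emph{strand}.

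We claim that $r$ copies of a relay $\cP_{s,i}$ of depth $j$, with $r+j-1\le w$, can run over the same columns in either direction with at most $r+j-1$ strands in each gap. Since (\ref{eq:relay}) is a palindrome, the stations of the copies are aligned. Outside large stations there are $r$ strands. Within a large station, give the $r$ patches different positions. Each position then carries at most $r+1$ copies of $\cR$, counting the backward pieces of a patch as one copy. The claim follows by induction on $j$.

A large station of $\cQ_{s,i}$ has at most two relays of depth $w-1$ side by side. Thus every gap of $\cQ_{s,i}$ has at most $w$ strands.

Number the nodes column by column, from top to bottom. Consider the $t$-th of the $r\le w$ strands in a gap. Every node of the two columns meets a strand of this gap. Hence at most $r-t$ nodes follow the left end of the strand in its column, and at most $t-1$ precede its right end. The two ends differ by at most $r$.
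\end{proof}

\subsection{Error Analysis}

In this subsection and Appendix~\ref{app:patch}, $A\lesssim B$ means $A\le Cs^CB$. Put $g_l=\min\{4^{l/3},E\}$ and $\theta_l=4^l/g_l$. A relay with parameters $(s,i)$ is a series connection of $4^i$ single arcs and, for each $l<i$, of $4^{i-1-l}$ stations of index $l$.

\begin{lemma}
\label{lem:basic}
A relay with parameters $(s,i)$ and depth at most $w$ has the following properties.
\begin{itemize}
\item[(a)] It has between $4^i$ and $C4^i$ nodes. The $L^4$ norms of the passage times of its arcs and stations sum to at most $C4^i$. A station of index $l$ has at most $C4^l/g_l^2$ nodes and satisfies $\|T\|_4\le C\theta_l$ and $\mathrm{Var}\,T\ge c\theta_l^2$.
\item[(b)] $\chi\lesssim4^i$.
\item[(c)] The density $f_i$ of its passage time satisfies $|\hat f_i(\omega)|^2\le(1+c(\omega4^i/E)^2)^{-1}$. In particular, $\|f_i\|_2^2\le CE4^{-i}$.
\item[(d)] $\ein\lesssim E$ and $\sum_u\|f^u\|_2^2\lesssim E$, where $f^u$ is the density of the exit time from node $u$.
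\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the depth. Let $\lambda=4^l/g_l^3$. The patch in a station of index $l$ has $g\ge2$ pieces, with $g$ of order $g_l$. Each piece has mean passage time at least $\lambda$. By induction, the sizes of the pieces sum to at most $Cg\lambda$, and so do the $L^4$ norms of their passage times. Their values of $\chi$ sum to $\lesssim g\lambda$. The same bounds hold for a copy of $\cR$.

The successive junctions form a simple random walk reflected at $0$. The number of visits to a junction is geometric with mean at most $2g$. Hence the station has $\|T\|_4\le Cg^2\lambda$ and $\chi\lesssim g^3\lambda$.

For the variance, let $h=\lfloor g/2\rfloor$ and count the journeys from junction $h$ back to $0$. Their number is geometric with parameter $h/g\in[1/3,1/2]$. The conditional mean of $T$ is affine in this number. Its slope is at least $h^2\lambda$, because reaching $h$ from $0$ takes $h^2$ pieces on average. Thus $\mathrm{Var}\,T\ge c(g^2\lambda)^2$.

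Since $i\le b_ws$, we have $\sum_{l<i}1/g_l\le C$. Summing over the stations proves (a) and (b).

For (c), let $T'$ be an independent copy of the passage time $T$ of a station. By (a) and the Taylor expansion of the cosine, there is $c_0>0$ such that
\[
\Ex\cos\omega(T-T')\le1-c\,\omega^2\theta_l^2\qquad\mbox{if }|\omega|\theta_l\le c_0 .
\]
The left side is the factor that the station contributes to $|\hat f_i(\omega)|^2$. If $i=0$ or $|\omega|\ge c_0$, the single arcs contribute $(1+\omega^2)^{-4^i}$, which suffices. Otherwise take the largest $l<i$ with $|\omega|\theta_l\le c_0$. If $l=i-1$, one station suffices, as $\theta_{i-1}\ge4^{i-1}/E$. If $l<i-1$, then $|\omega|\theta_l\ge c_0/4$ and $4^l\le c_0E/|\omega|$. The $4^{i-1-l}$ stations of index $l$ then contribute at most $\exp(-c|\omega|4^i/E)$, which suffices. The bound on $\|f_i\|_2$ follows from Plancherel's theorem.

For (d), consider the passage from index $l$ to $l+1$ in (\ref{eq:relay}). By (\ref{eq:young}), the nodes after the first factor add $\lesssim4^l\|f_l\|_2^2\le CE$ to $\ein$. The nodes before the last factor add at most $C4^l\|f_l\|_2^2\le CE$ to $\sum_u\|f^u\|_2^2$. There are at most $b_ws$ such steps.
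\end{proof}

The next lemma shows that repeated travel over the pieces of a patch does not multiply their error. Its proof is in Appendix~\ref{app:patch}.

\begin{lemma}
\label{lem:patch}
Consider the patch of a large station of index $l$ in a relay of depth at most $w$. Put $\lambda=4^{l-3s}$ and $F=\min\{E^3,\lambda\}$. For junctions $x,y<g$, let $\mu_{xy}(t)$, $t>0$, be the intensity of arrivals at $y$ of the walk from $x$. Then
\[
\sum_{y<g}\|\mu_{xy}\|_2^2\lesssim(F+E^{3/2})/\lambda .
\]
\end{lemma}

\begin{theorem}
\label{thm:relay}
A relay with parameters $(s,i)$ and depth at most $w$ has $\Sigma\lesssim4^iE$.
\end{theorem}
\begin{proof}
We use induction on the depth, and first show that a station of index $l$ has $\Sigma\lesssim4^lE$. In a small station, $e(u)$ is at most the mean exit time, so $\Sigma\le g^3\le C4^l$.

In a large station $4^lE=E^4\lambda$. By induction, a copy of $\cR$ has $\Sigma\lesssim E^4\lambda$, and so do all the pieces of the patch together. Let $\chi_y$ be the sum of $\chi$ over the pieces leaving junction $y$. Then $\chi_y\ge\lambda$ and $\sum_y\chi_y\lesssim E\lambda$.

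Every piece begins with $\cP'$. By Lemma~\ref{lem:basic}, and by the trivial bounds $\ein\le\Ex T$ and $\|f\|_2\le1$, this relay has $\ein\lesssim F$ and passage density $f$ with $\|f\|_2^2\le CF/\lambda$. By (\ref{eq:young}), a piece leaving $x$ therefore has $\ein\lesssim\chi_xF/\lambda$. Separating the first piece of the walk from the later ones gives, within the patch,
\begin{equation}
\label{eq:junction}
e(x)\lesssim\chi_xF/\lambda+\sum_y\chi_y\|\mu_{xy}\|_2^2
\end{equation}
for every junction $x$. Twin pieces have the same passage-time law, so reversing junction paths gives $\mu_{xy}\le2\mu_{yx}$. Summing (\ref{eq:junction}) and applying Lemma~\ref{lem:patch} yields
\[
\sum_{x<g}e(x)\lesssim E(F+E^{3/2}).
\]

An interior node $u$ of a piece $\cA$ that leads to $x$ has $e(u)\le2e_{\cA}(u)+2e(x)$. Here $e_{\cA}$ is computed within $\cA$, and $e(g)=0$. If $\lambda\ge E$, every piece has at most $C\lambda$ nodes by Lemma~\ref{lem:basic}(a). If $\lambda<E$, every piece has at most $CE\lambda$ nodes, and $F<E$. In both cases the patch has $\Sigma\lesssim E^4\lambda$.

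It remains to connect the at most $w$ factors of the station. A copy of $\cR$ has $\ein\lesssim E^3$, so it adds $\lesssim E^3$ to each of the $O(E\lambda)$ nodes before it. For the contribution of $\cD$ to the nodes before it, we need the same bound $\ein(\cD)\lesssim E^3$.

To obtain it, split (\ref{eq:junction}) with $x=0$ into the ranges $Y/2<y+1\le Y$, where $Y$ is a power of two. The pieces leaving junctions $y<Y$ belong to an initial subrelay of $\cR$ of size $O(Y\lambda)$, or to its twin. Hence $\chi_0\lesssim\lambda$ and $\sum_{y<Y}\chi_y\lesssim Y\lambda$. A walk from $y$ reaches $0$ only through each $y'$ with $0<y'<y$. Thus $\mu_{y0}$ is the convolution of $\mu_{y'0}$ with a sub-probability law, and $\|\mu_{y0}\|_2$ is nonincreasing for $y\ge1$. By path reversal and Lemma~\ref{lem:patch},
\[
\|\mu_{0y}\|_2^2\lesssim\frac{E^3}{(y+1)\lambda}.
\]
Each of the $O(s)$ ranges contributes $\lesssim E^3$. Hence $\ein(\cD)\lesssim E^3$, and the station has $\Sigma\lesssim4^lE$.

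Finally, let $\Sigma_l$ be the largest value of $\Sigma$ for the relay of index $l$, and apply (\ref{eq:young}) to (\ref{eq:relay}). Starting points in one of the first three relay factors gain a total of at most $\chi\sum_u\|f^u\|_2^2\lesssim4^lE$ from the later factors. Each starting point in the station gains at most $2\ein\lesssim E$. Therefore $\Sigma_{l+1}-4\Sigma_l\lesssim4^lE$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Divide $V$ into $k$ intervals of at most $\lceil\ell\rceil$ agents, and make the last agent of each a leader. Take the least $s\ge1$ with $4^{b_ws}\ge\ell$, so that $E\le4\ell^{1/b_w}$. Since $|\cQ_{s,0}|=1$ and $4^i\le|\cQ_{s,i}|\le C4^i$, a greedy choice writes the number of followers in an interval as a sum of $O(\log2\ell)$ sizes $|\cQ_{s,i}|$ with $i\le b_ws$.

Connect these relays in series, with the leader as the last exit. The weights are admissible by Lemma~\ref{lem:layout}. Each later relay adds at most $\ein\lesssim E$ to $e(u)$. Theorem~\ref{thm:relay} and Lemma~\ref{lem:error} now give $R_W(S)\lesssim nE$.
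\end{proof}

\section{A Lower Bound for All Admissible Weights}
\label{sec:lower}

We show that a small error forces the walk to leave any narrow region quickly. The proof is an induction on the width of the region, in which one node is removed from every rank.

\subsection{Exit Times from Narrow Regions}

Fix admissible weights and a set $\Omega$ of $m$ consecutive followers, where $m$ exceeds a large constant. In this section the walk is killed on leaving $\Omega$, and $e$ refers to this walk. Our goal is
\begin{equation}
\label{eq:goal}
\sum_{x\in\Omega}e(x)\ge c\,m^{1+1/a_w}(\log m)^{-C},
\end{equation}
so we may assume that the sum is at most $m^2$. The lifetime $\zeta$ then satisfies $t\Pr_x(\zeta>t)^2\le m\,e(x)\le m^3$, by the Cauchy--Schwarz inequality. By the Markov property,
\begin{equation}
\label{eq:apriori}
\|\zeta\|_4\le Cm^3\quad\mbox{from every starting node.}
\end{equation}

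Put $K=\lceil\log^2m\rceil$. An event is \emph{negligible} if its probability is at most $C\exp(-cK)$. By (\ref{eq:apriori}), the expected number of jumps is at most $Cm^3$, so negligibility survives a union bound over all jump times. Define
\[
e^*(i)=\sup_{I\ni i}\frac1{|I|}\sum_{x\in\Omega:\ \rho(x)\in I}e(x),
\]
where $I$ ranges over finite intervals of integers. Note that $a_0=0$ and $a_j=3+3a_{j-1}$.

\begin{theorem}
\label{thm:exit}
Under the assumptions above, there are constants $C_1,\ldots,C_w$ with the following property. Let $U\subseteq\Omega$ have at most $j$ nodes of each rank, let $u\in U$, and let $E\ge\max\{1,e^*(\rho(u))\}$. With probability at least $1/2$, the walk from $u$ leaves $U$ by time $\tau_j(E)=K^{C_j}E^{a_j}$.
\end{theorem}

We prove this by induction on $j$. The case $j=0$ is vacuous, and we set $\tau_0=1$. For the inductive step, kill the walk outside $U$ and shift the ranks so that $\rho(u)=0$. Let $H_i$ be the hitting time of rank $i$, which is infinite if the walk is killed first.

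\emph{Truncation.} Let $b$ be the largest rank reached with probability at least $1/8$, and delete the higher ranks from $U$. Then let $a$ be the smallest rank reached with probability at least $1/16$, and delete the lower ranks. These deletions affect the walk with probability less than $3/16$. Afterwards each of $a$ and $b$ is reached with probability at least $1/16$, a condition that is symmetric under $\rho\mapsto-\rho$. Put $N=b-a+1$.

\emph{Good ranks.} Call $i\in[a,b]$ \emph{bad} if $e^*(i)>KE^3$, and \emph{good} otherwise. An interval witnessing a bad rank has fewer than $N$ ranks. Otherwise its union with $[a,b]$ would contradict $e^*(0)\le E$. All witnesses therefore lie in $[a-N,b+N]$, where $e$ sums to at most $3NE$. Covering the bad ranks by witnesses with overlap at most two shows that there are at most $6N/(KE^2)$ bad ranks.

Put $\tau'=\tau_{j-1}(KE^3)$ and $\lambda=\lceil5K\tau'\rceil$. The following holds from every starting node.
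\begin{itemize}
\item[(F1)] Let $\Gamma\subseteq U$ contain a node of every rank in an interval $I$. Outside a negligible event, no sojourn in $\{x\in U\setminus\Gamma:\rho(x)\in I\}$ includes $\lambda$ visits to good ranks, or time $\lambda$ in good ranks.
\end{itemize}
Indeed, this set has at most $j-1$ nodes of each rank. By induction and Markov's inequality, from a node of good rank the sojourn ends within time $\tau'$ and $4\tau'$ jumps with probability at least $1/4$. Iterating $K$ times gives (F1).

\emph{The backtracking length.} For $i,i'\in I$, let $\phi_I(i,i')$ be the largest probability, over starting nodes of rank $i$, of reaching rank $i'$ without leaving $I$. Call $I=[i,i']$ \emph{two-way} if both $\phi_I(i,i')$ and $\phi_I(i',i)$ are at least $\exp(-K)$. Let
\[
\Lambda_0=\big\lceil10^5\big(K\lambda+N/(KE^2)\big)\big\rceil .
\]
Let $\Lambda\ge\Lambda_0$ be the least integer such that no interval of $\Lambda$ ranks inside $(a,b)$ is two-way. There are at most $\Lambda/10$ bad ranks, and the following holds from every starting node.
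\begin{itemize}
\item[(F2)] Outside a negligible event, the walk crosses no interval of $\Lambda$ ranks inside $(a,b)$ in both directions.
\end{itemize}

Let $Q=\Pr_u(\,\cdot\mid H_b<\infty)$. By (F1) and (F2), the conditioned walk follows a deterministic timetable up to martingale fluctuations. Two copies that follow the same timetable collide often. Appendix~\ref{app:schedule} turns this into the following bound.

\begin{lemma}
\label{lem:schedule}
We have $b\le CE^2\Lambda$. Moreover, for every sufficiently small constant $\delta>0$ there is $C_\delta$ with the following property for large $m$. For every interval $I_0$ of at most $\Lambda$ ranks, with $Q$-probability at least $1-4\delta$, we have $H_b\le C_\delta E^2\Lambda$ and the time spent in $I_0$ before $H_b$ is at most $C_\delta E\Lambda$.
\end{lemma}

A long two-way interval would hold the walk for longer than this lemma allows.

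\begin{lemma}
\label{lem:Lambda}
$\Lambda\le CEK\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:schedule} and its mirror image, $N\le CE^2\Lambda$. If $\Lambda=\Lambda_0$, then $\Lambda\le CK\lambda+C\Lambda/K$, which suffices for large $m$.

Otherwise there is a two-way interval $I\subset(a,b)$ of $\Lambda-1$ ranks. By symmetry, assume that at least half of its ranks are nonnegative. Its nonnegative part contains $q=\lfloor\Lambda/(9\lambda)\rfloor$ disjoint intervals $[i_-,i_+]$, each made of three consecutive parts with $\lambda$ good ranks apiece.

The function $\phi_I$ is submultiplicative along intermediate ranks. Hence the product of $\phi_I(i_-,i_+)\phi_I(i_+,i_-)$ over the $q$ intervals is at least $\exp(-2K)$. For at least half of them, both factors are at least $1-\eta$, where $\eta=4K/q\in[1/m,10^{-3}]$.

Fix such an interval. Every rank of its left part contains a node from which $i_+$ is reached within $I$ with probability at least $1-\eta$. Let $\Gamma^-$ consist of one such node per rank. Define $\Gamma^+$ in the right part in the same way, with target $i_-$. By (F1), a walk crossing the right part meets $\Gamma^+$, outside a negligible event. Thus a walk from $\Gamma^-$ reaches $\Gamma^+$ within $I$ with probability at least $1-2\eta$. The same holds in the other direction.

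Again by (F1), a walk from $u$ that reaches $b$ first meets $\Gamma^-$, outside a negligible event. From there it makes $\lfloor10^{-3}/\eta\rfloor$ alternating passages between $\Gamma^-$ and $\Gamma^+$ within $I$, except with probability $0.002$. Since $Q\le16\Pr_u$, the $Q$-probability of failure is at most $0.04$.

By Markov's inequality, with $Q$-probability at least $0.9$, at least $q/4$ intervals succeed. Each passage makes at least $\lambda$ visits to the middle part. The walk then makes at least $c\Lambda^2/(K\lambda)$ visits to $I$ before $H_b$. Under $Q$, the holding times are unit exponentials independent of the path. So the time spent in $I$ before $H_b$ is at least $c\Lambda^2/(K\lambda)$ with $Q$-probability at least $0.8$. Lemma~\ref{lem:schedule} with $I_0=I$ and $\delta\le0.01$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
We must also control the walks that reach neither $a$ nor $b$. Fix a small $\delta\le1/2000$ and put $t_0=C_\delta E^2\Lambda$. Every rank in $[0,b]$ has a node from which $b$ is reached with probability at least $1/16$. Let $\Gamma$ consist of one such node per rank. By the Markov property, the probability of being in $\Gamma$ at some time in $[t_0,H_b)$ is at most $16\Pr_u(t_0<H_b<\infty)\le64\delta$.

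Exclude this event and the negligible events of (F1) and (F2). Suppose that the walk has rank in $[2\Lambda,b-2\Lambda]$ at a time after $t_0$. By (F2), it has not yet reached $b$, it never returns to rank $0$, and it does not return to these ranks after $H_b$. Its remaining visits to these ranks thus belong to a single sojourn in $[0,b]$ that avoids $\Gamma$. By (F1), they include at most time $\lambda$ in good ranks. The same argument applies on the side of $a$.

Let $Z$ consist of the nodes whose rank is bad or within $2\Lambda$ of $a$, $0$ or $b$. Then $|Z|\le C\Lambda$. With probability at least $7/8$, the walk spends at most time $t_0+2\lambda$ outside $Z$.

Take $t=C'E^2\Lambda$ with $C'$ large, so that $t\ge2(t_0+2\lambda)$. Since $e(u)\le E$, the expected time in $Z$ during $[0,t]$ is at most $\sqrt{|Z|tE}\le t/16$. The probability that this time reaches $t/2$ is at most $1/8$. Hence the truncated walk survives beyond $t$ with probability at most $1/4$, and the original walk with probability less than $1/2$. By Lemma~\ref{lem:Lambda},
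\[
t\le CK^2E^3\,\tau_{j-1}(KE^3)\le K^{C_j}E^{3+3a_{j-1}}
\]
for a suitable $C_j$, which completes the induction.
\end{proof}

\subsection{From Exit Times to System Error}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\bar e\ge1/2$ be the mean of $e$ over $\Omega$, and put $E=10w\bar e$. The covering argument above shows that at most $2m\bar e/E=m/(5w)$ ranks have $e^*>E$. Some agent $u$ in the middle third of $\Omega$ therefore has $e^*(\rho(u))\le E$.

The walk from $u$ needs at least $cm$ jumps to leave $\Omega$. It therefore survives for time $cm/2$ with probability greater than $1/2$. Theorem~\ref{thm:exit} with $U=\Omega$ gives $cm/2\le K^{C_w}E^{a_w}$, which is (\ref{eq:goal}).

Now let $|S|\le k$ and $m=\lfloor\ell/2\rfloor$. Among $2k$ disjoint intervals of $m$ agents, at least $k$ contain no leader. For large $\ell$, sum (\ref{eq:goal}) over these intervals and apply Lemma~\ref{lem:error}. For bounded $\ell$, use $e(u)\ge1/2$ and the fact that there are at least $n/2$ followers.
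\end{proof}

\section{Conclusions}
\label{sec:concl}

We studied the joint selection of leaders and nonnegative, unit-sum link weights in one-dimensional formations of fixed range $w$. The error per agent grows polynomially in $n/k$, with an exponent of order $3^{-w}$. The exponent is $1/3$ for range one and $1/12$ for range two.

For range three it lies between $1/39$ and $1/36$, and its exact value for $w\ge3$ remains open. The gap arises because parallel lanes in our construction must take turns using the available range, a constraint that the lower bound does not exploit. The results are asymptotic, and we have not optimized the constants or the logarithmic factors. The lower bound does not cover negative weights or dynamic controllers.

\appendices
\section{Proof of Lemma~\ref{lem:patch}}
\label{app:patch}

Every piece begins and ends with distinct copies of $\cP_{3s,l-3s-1}$, which we call its \emph{head} and \emph{tail}. Let $\xi$ be the passage time of this relay and $f$ its density. The relay contains $\lambda/4\ge1$ single arcs in series. Together with Lemma~\ref{lem:basic}, this gives
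\[
\Ex\xi\le C\lambda,\qquad\Pr(\xi>\lambda/8)\ge c,\qquad|\hat f(\omega)|^2\le\big(1+c\,\omega^2\lambda^2/F^2\big)^{-1}.
\]
We let the walk choose its next piece on arrival at a junction. Given the sequence of junctions, the times spent in the heads, middle parts and tails are independent.

Fix $x$ and a power of two $M$. Let $\mu_y^M$ be the part of $\mu_{xy}$ due to arrivals that complete the $r$-th piece, where $M\le r<2M$. Define an \emph{accelerated} walk that skips the heads of its first $M-1$ pieces. Let $\pi_y$ be the mean measure of the times at which it enters the tail of its $r$-th piece, where $M\le r<2M$ and that piece leads to $y$. Then $\mu_y^M=f^{*M}*\pi_y$.

With $\gamma=c\lambda\min\{1,\sqrt M/F\}$, we have $|\hat f(\omega)|^{2M}\le(1+\gamma^2\omega^2)^{-1}$. Partition time into intervals $B$ of length $\lambda/16$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
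\begin{equation}
\label{eq:planch}
\|\mu_y^M\|_2^2\le\iint\frac{\exp(-|t-t'|/\gamma)}{2\gamma}\,\pi_y(dt)\,\pi_y(dt')\le\frac C\gamma\sum_B\pi_y(B)^2 .
\end{equation}

Let $\kappa_y(t)$ be the probability that at time $t$ the accelerated walk is in the tail of one of its first $2M$ pieces, heading to $y$. For $t$ in the interval following $B$, we have $\kappa_y(t)\ge c\,\pi_y(B)$. Hence
\begin{equation}
\label{eq:tails}
\sum_y\sum_B\pi_y(B)^2\le\frac C\lambda\int_0^\infty\sum_y\kappa_y(t)^2\,dt .
\end{equation}
The integral is the expected time for which two independent accelerated walks are both in such tails, heading to the same junction.

Represent the junction sequence of each walk as the absolute value of a simple random walk on $\{-g,\ldots,g\}$. Let $Y(t)$ and $Y'(t)$ be the signed junctions toward which the two walks are heading, frozen after $2M$ choices or at exit. Each choice changes one of them by a fair sign, independently of the past. We order the two choices at time zero arbitrarily. The successive values of $Y-Y'$, and those of $Y+Y'$, thus form simple random walks of at most $4M$ steps. Each visits zero at most $C\sqrt M$ times in expectation.

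Time is counted in (\ref{eq:tails}) only during these visits. A visit contributes at most the time spent in the tail of the piece chosen at its start. That time has conditional mean at most $C\lambda$. The right side of (\ref{eq:tails}) is therefore at most $C\sqrt M$, and (\ref{eq:planch}) gives
\[
\sum_y\|\mu_y^M\|_2^2\le C(\sqrt M+F)/\lambda .
\]

We use this for the $O(s)$ powers of two with $M\le g^3$. The remaining arrivals occur after more than $g^3$ pieces. Their expected number is at most $Cg^2\exp(-cg)\le C$, and their intensity has $f$ as a convolution factor. Their squared norms thus sum to at most $C\|f\|_2^2\le CF/\lambda$. The triangle inequality completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:schedule}}
\label{app:schedule}

Assume $b>0$, since otherwise there is nothing to prove. Let $\psi(x)=\Pr_x(H_b<\infty)$. For $\psi(x)>0$, let $Q_x$ be the law of the walk from $x$, conditioned on $H_b<\infty$ and stopped at $H_b$. These laws form a Markov family with unit holding rates, and $Q=Q_u$.

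Call $x$ \emph{regular} if $\psi(x)\ge m^{-20}$. For regular $x$, negligible events remain negligible under $Q_x$. By (F2), outside such an event the walk makes no \emph{retreat}, meaning a visit to a rank $i$ followed by a visit to rank $i-\Lambda$.

Under $Q$, an irregular node is visited with probability at most $16m^{-20}$. By (\ref{eq:apriori}) and the Cauchy--Schwarz inequality, retreats and irregular visits therefore contribute $O(m^{-4})$ to each first and second moment below. Expectations are taken under $Q$ unless stated otherwise.

\emph{Step 1: A clock.} The \emph{clock ranks} are the good ranks in $[2\Lambda,b)\setminus I_0$. Let $Z$ be the set of nodes of all other ranks in $(-\Lambda,b)$, so that $|Z|\le C\Lambda$. Let $A(t)$ and $Y(t)$ be the times spent in clock ranks and in $Z$ up to time $t$. In the absence of retreats, $t=A(t)+Y(t)$.

Let $h(x)$ be the $Q_x$-expectation of $A(H_b)$. For $0\le i\le b$, let $\mu(i)$ be the minimum of $h$ over nodes of rank $i$ with $\psi>0$. Since ranks cannot be skipped, $\mu$ is nonincreasing. We claim that
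\begin{equation}
\label{eq:h}
\mu(i)\le h(x)\le\mu(i-\Lambda)+\Lambda\qquad\mbox{for regular $x$ of rank }i\ge\Lambda .
\end{equation}
Let $\Gamma$ consist of a minimizer in each rank and all nodes of rank $b$. By (F1) and (F2), outside a negligible event the walk from $x$ reaches $\Gamma$ within clock time $\lambda$, at a rank above $i-\Lambda$. The negligible event contributes at most $1$ to $h(x)$, by (\ref{eq:apriori}). As $\lambda+1\le\Lambda$, this proves (\ref{eq:h}).

\emph{Step 2: Stages.} Put $J=\lceil b/\Lambda\rceil$, $i_r=\min\{r\Lambda,b\}$, $T_r=H_{i_r}$, and $\mu_r=\mu(i_r)$. Stage $r$ is the time interval $[T_r,T_{r+1})$. Define
\[
D_r=A(T_{r+1})-A(T_r),\qquad t_r=\Ex D_r,\qquad\sigma^2=\sum_{r=0}^{J-1}(t_r+\Lambda)^2 .
\]
Note that $D_0=D_1=0$. All but at most five of the $J$ stages cross at least $\Lambda/2$ clock ranks, and so have $t_r\ge\Lambda/2$. Hence
\begin{equation}
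\label{eq:sigma}
\sigma\le3\Big(\sum_rt_r^2\Big)^{1/2}+3\Lambda .
\end{equation}
Since $t_r+t_{r+1}=\Ex h(X_{T_r})-\Ex h(X_{T_{r+2}})$, and $h$ vanishes at rank $b$, (\ref{eq:h}) gives
\[
\mu_r-\mu_{r+1}\le t_r+t_{r+1}+2\Lambda .
\]
For $2\le r<J$, put $\Delta_r=\mu_{r-2}-\mu_{r+1}+\Lambda$. Then $\sum_r\Delta_r^2\le C\sigma^2$.

Barring retreats and irregular visits, stage $r$ takes place among regular nodes with rank in $(i_{r-1},i_{r+1}]$. On these nodes $\mu_{r+1}\le h\le\mu_{r+1}+\Delta_r$. From each of them, the expected remaining clock time of the stage is thus at most $\Delta_r$. By the Markov property, an occupation time whose expected remainder is always at most $\Delta$ has second moment at most $2\Delta^2$. We apply this until the stage ends or the walk leaves these nodes, and obtain
\begin{equation}
\label{eq:kac}
\Ex D_r^2\le2\Delta_r^2+1 .
\end{equation}

\emph{Step 3: The timetable.} The sequence $M_r=A(T_r)+h(X_{T_r})$ is a martingale. Barring retreats and irregular visits, for $2\le r<J$ we have
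\[
|M_{r+1}-M_r|\le D_r+\Delta_r,\qquad|h(X_{T_r})-\mu_r|\le\Delta_r .
\]
Thus $\Ex(M_J-M_2)^2\le C\sigma^2$. Also $A(T_2)=0$, and $\mu_r-\mu_{r+1}\le C\sigma$ for all $r$. By Doob's inequality, there is an event $\mathcal G$ with $Q(\mathcal G)\ge1-\delta$ on which there is no retreat and
\[
|A(T_r)-(\mu_0-\mu_r)|\le C_\delta\,\sigma\qquad(0\le r\le J).
\]

Choose $y\ge0$ with $Q(Y(H_b)>y)\le2\delta\le Q(Y(H_b)\ge y)$. On $\mathcal G$, a node $v$ with rank in $[r\Lambda,(r+1)\Lambda)$ is visited only during stages $r$ and $r+1$. As long as $Y(t)\le y$, its visits therefore occur within a deterministic time interval of length at most $C_\delta\sigma+y$.

For a set $B$ of nodes, put $e_B=\sum_{v\in B}\int_0^\infty p_t(u,v)^2dt$. Using $Q\le16\Pr_u$ and the Cauchy--Schwarz inequality over these time intervals, we obtain
\begin{equation}
\label{eq:window}
\Ex\Big[\mathbf 1_{\mathcal G}\int_0^{H_b}\mathbf 1\{X_t\in B,\ Y(t)\le y\}\,dt\Big]\le C_\delta\sqrt{|B|\,(\sigma+y)\,e_B}.
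\end{equation}

\emph{Step 4: Comparison with the error.} For $B=Z$, the left side of (\ref{eq:window}) is at least $\delta y$. Since $e_Z\le e(u)\le E$,
\[
y\le C_\delta\sqrt{E\Lambda(\sigma+y)} .
\]
Next let $B_r$ be the set of nodes with rank in $(i_{r-1},i_{r+1})$, for $2\le r<J$. For $B=B_r$, the left side of (\ref{eq:window}) is at least $t_r-\sqrt{3\delta\,\Ex D_r^2}$. We have $|B_r|\le C\Lambda$ and $\sum_re_{B_r}\le2E$. Taking the Euclidean norm over $r$ and using (\ref{eq:kac}) gives
\[
\Big(\sum_rt_r^2\Big)^{1/2}\le C\sqrt\delta\,\sigma+C_\delta\sqrt{E\Lambda(\sigma+y)},
\]
where $C$ does not depend on $\delta$. For small $\delta$, these bounds and (\ref{eq:sigma}) imply $\sigma+y\le C\Lambda+C_\delta\sqrt{E\Lambda(\sigma+y)}$. Therefore
\[
\sigma+y\le C_\delta E\Lambda .
\]

By the definition of $\sigma$, both $J\Lambda$ and $\Ex A(H_b)=\sum_rt_r$ are at most $\sigma^2/\Lambda\le C_\delta E^2\Lambda$. Since $b\le J\Lambda$, fixing one value of $\delta$ gives $b\le CE^2\Lambda$. By Markov's inequality, with $Q$-probability at least $1-4\delta$ the event $\mathcal G$ holds, $Y(H_b)\le y$, and $A(H_b)\le C_\delta E^2\Lambda$. On this event $H_b\le C_\delta E^2\Lambda$, and the time spent in $I_0$ is at most $y\le C_\delta E\Lambda$. \hfill$\square$

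\end{document}
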